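\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\hu}{\hat{\mathbf{u}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\hJ}{\hat J}
\newcommand{\tr}{\mathrm{tr}}

\title{Equilibrium control with implicit objectives:\\ characterization without a smooth auxiliary function}
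\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study closed-loop equilibria of diffusion control problems whose objective $J$ is the root of $\E[K(X(T),J)]=0$. The known necessary and sufficient condition assumes that an auxiliary function, which depends on the unknown strategy, is of class $C^{1,2}$. We state the condition with subjets and remove this assumption in three cases, for kernels $K$ with polynomial growth bounds and negative slope in $J$. In the first, the state is scalar, $K$ is $C^2$, and the admissible strategy is arbitrary. In the second, $K$ is $C^2$ and the closed-loop coefficients are $C^1$ in the state with bounded derivatives. Both cases allow any degeneracy. In the third, the closed-loop diffusion is nondegenerate, and $K$ need only be measurable in the state and locally Lipschitz in $J$. A two-dimensional example shows that the condition is not sufficient in general. We then consider portfolio selection with $C^4$ CRRA betweenness preferences, deterministic coefficients and, if the riskless portfolio is feasible, a positive attainable risk premium. We prove uniqueness of the equilibrium in a class of wealth-dependent strategies that contains all admissible strategies with globally Lipschitz dollar positions.

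\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}: 93E20, 49L25, 91G10\\
\noindent\textbf{Keywords:} time inconsistency, implicit objective, equilibrium strategy, subjet, degenerate diffusion, betweenness preference
\end{abstract}

\section{Introduction}

This paper deals with control problems in which the objective is the root of an expectation; see \eqref{J} below. Betweenness preferences \cite{Chew,Dekel} and expectiles \cite{NP} have this form. Such problems are time-inconsistent, and we look for intra-personal equilibria. This idea is due to Strotz \cite{Strotz} and was developed in continuous time in \cite{EL,Yong,BKM}, among others.

The closest work is that of Liang, Xia and Zhang \cite{LXZ}. For a candidate strategy $\hu$, let $f(t,x,z)=\E[K(X^{\hu}(T),z)\mid X^{\hu}(t)=x]$. Their main result, \cite[Theorem 3.4]{LXZ}, says that $\hu$ is an equilibrium if and only if every controlled generator, applied to $f$, is nonpositive on the zero set of $f$. It assumes that $f$ is $C^{1,2}$, with growth and continuity conditions on the derivatives. The results of \cite{HJ,Lind} for explicit objectives have hypotheses of the same kind. Such a hypothesis concerns the unknown strategy and does not follow from admissibility. It can fail for the only equilibrium of a problem with smooth data (Example \ref{ex:kink}).

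Theories with less regularity exist for other sources of time inconsistency. Backward SDEs are used in \cite{HP} and, for state-dependent objectives with uncontrolled volatility, in \cite{PR}. For non-exponential discounting, L\"u, Ma and Wang prove global well-posedness under uniform ellipticity \cite{LMW1}, and they describe continuous equilibria of degenerate problems by viscosity inequalities \cite{LMW2}. In those two papers the selves are indexed by calendar time. Here they are indexed by the current value of the objective, which diffuses and is known only through $f$. We know of no earlier characterization for implicit objectives that does without smoothness of $f$.

Our first contribution is such a characterization (Theorem \ref{main}). For a scalar state and a $C^2$ kernel with $K_z<0$ and polynomial growth bounds, it holds for every admissible strategy, with no ellipticity and no hypothesis on $f$. In any dimension it holds for such kernels when the closed-loop coefficients are $C^1$ with bounded derivatives. For nondegenerate strategies it also holds for rough kernels that are locally Lipschitz with negative slope in $z$. The theorem contains the criterion of \cite{LXZ}. Some restriction is needed in dimension two: Example \ref{ex:sharp} gives problems with the same normalized jets wherever the control acts, in some of which $\hu$ is an equilibrium and in some of which it is not.

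The main tool in the scalar case is Lemma \ref{scalar}. Although $f$ need not be differentiable, the functions $f(\cdot,\cdot,z)$ and $f_z(\cdot,\cdot,z)$ are all differentiable with respect to one common function. We prove this with three independent particles. The use of determinants along non-colliding particles goes back to Karlin and McGregor \cite{KM}. The concave barrier with a localizing term, and the doubling of variables, are borrowed from viscosity theory \cite{IL,CIL}.

Our second contribution concerns the portfolio problems of \cite{LXZ}, where uniqueness is proved among continuous functions of time; see \cite{LXY} for the open-loop formulation. For $C^4$ preferences, and under a risk premium condition, we prove uniqueness among wealth-dependent strategies that are Lipschitz in log-wealth wherever they are small (Theorem \ref{unique}). If the riskless portfolio is not feasible, these are all the admissible strategies.

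Section \ref{sec:model} recalls the model. Section \ref{sec:char} gives the characterization and the two examples, and Section \ref{sec:app} treats portfolio selection. The longer proofs are in the appendices.

\section{The model}\label{sec:model}

\subsection{Notation}

The state space $\X$ is $\R^n$ or $(0,+\infty)$; in the second case $n=1$. The set $\Z$ of levels is $\R$ or $(0,+\infty)$. A function of $(x,z)$ has \emph{polynomial growth} if, for $z$ in any compact set, it is bounded by $C(1+\|x\|^\gamma)$ when $\X=\R^n$ and by $C(x^\gamma+x^{-\gamma})$ when $\X=(0,+\infty)$. The letters $c,C$ denote positive constants that may change from line to line. We write $B_r(x)$ for the open ball and $Q_r(t,x)=[t,t+r]\times\overline{B_r(x)}$.

The \emph{right subjet} $\PP^-h(t,x)$ of a function $h$ is the set of triples $\pi=(\alpha,p,M)$, with $M$ symmetric, such that
\[
h(s,y)\ge h(t,x)+\alpha(s-t)+p^\top(y-x)+\tfrac12(y-x)^\top M(y-x)+o(s-t+\|y-x\|^2)
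\]
as $(s,y)\to(t,x)$ with $s\ge t$. The right superjet is $-\PP^-(-h)(t,x)$.

\subsection{Problem formulation}

We use the model of \cite{LXZ}. Let $W$ be a $d$-dimensional Brownian motion and $\UU$ a separable metric space. A feedback strategy $\bu:[0,T]\times\X\to\UU$ generates the state
\[
dX^{\bu}(s)=\mu^{\bu}(s,X^{\bu}(s))\,ds+\sigma^{\bu}(s,X^{\bu}(s))\,dW(s),
\]
where $\mu^{\bu}(s,y)=\mu(s,y,\bu(s,y))$ and $\sigma^{\bu}(s,y)=\sigma(s,y,\bu(s,y))$ for given measurable maps $\mu,\sigma$. Put $\Gamma^{\bu}=\sigma^{\bu}(\sigma^{\bu})^\top$. We identify $u\in\UU$ with a constant strategy, and $\E_{t,x}$ denotes expectation when the state starts from $x$ at time $t$.

\begin{definition}\label{adm}
A strategy $\bu$ is \emph{admissible}, written $\bu\in\U$, if $\mu^{\bu}$ and $\sigma^{\bu}$ are Lipschitz in $x$ on compact sets uniformly in $t$, are right continuous in $t$, and are bounded by $C(1+\|x\|)$ when $\X=\R^n$ and by $Cx$ when $\X=(0,+\infty)$.
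\end{definition}

\begin{assumption}\label{a:basic}
The kernel $K:\X\times\Z\to\R$ is measurable and has polynomial growth. For each $x$, the function $K(x,\cdot)$ is continuous, strictly decreasing and takes both signs. The set $\D$ of allowed deviations satisfies $\UU\subseteq\D\subseteq\U$.
\end{assumption}

This assumption is in force throughout. By \cite[Lemma 2.3]{LXZ}, the equation
\begin{equation}\label{J}
\E_{t,x}\big[K(X^{\bu}(T),J(t,x;\bu))\big]=0
\end{equation}
has a unique solution $J(t,x;\bu)$ for $\bu\in\U$. Fix $\hu\in\U$ and put
\[
\hJ(t,x)=J(t,x;\hu),\qquad f(t,x,z)=\E_{t,x}[K(X^{\hu}(T),z)].
\]
Let $\bu_{t,\epsilon,\ba}$ equal $\ba$ on $[t,t+\epsilon)$ and $\hu$ at other times.

\begin{definition}
The strategy $\hu$ is an \emph{equilibrium} if, for all $(t,x)\in[0,T)\times\X$ and $\ba\in\D$,
\begin{equation}\label{eq}
\limsup_{\epsilon\downarrow0}\frac{J(t,x;\bu_{t,\epsilon,\ba})-\hJ(t,x)}{\epsilon}\le0 .
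\end{equation}
\end{definition}

We use some standard facts without further comment. For $\ba\in\U$, the supremum of $\|X^{\ba}\|$ has moments of all orders, and so does that of $1/X^{\ba}$ when $\X=(0,+\infty)$ \cite[Lemma A.1]{LXZ}. The increment $\xi_\epsilon=X^{\ba}(t+\epsilon)-x$ satisfies
\begin{equation}\label{mom}
\E_{t,x}[\xi_\epsilon]=\epsilon\mu^{\ba}(t,x)+o(\epsilon),\qquad
\E_{t,x}[\xi_\epsilon\xi_\epsilon^\top]=\epsilon\Gamma^{\ba}(t,x)+o(\epsilon).
\end{equation}
Locally uniformly in $(t,x)$, we have $\E_{t,x}[\xi_\epsilon]=O(\epsilon)$ and $\E_{t,x}\sup_{s\le\epsilon}\|\xi_s\|^j=O(\epsilon^{j/2})$ for all $j\ge1$. Hence leaving a fixed ball before time $t+\epsilon$ contributes $O(\epsilon^2)$ to the expectation of any function of polynomial growth. We refer to this as \emph{localization}. Finally,
\[
h^k(s,y):=\E_{s,y}[k(X^{\hu}(T))]
\]
is continuous when $k$ is continuous with polynomial growth. The continuity is joint in $z$ if $k$ depends continuously on $z$.

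\section{Characterization of equilibrium strategies}\label{sec:char}

In place of a hypothesis on $f$, we use one of the following hypotheses on $K$.

\begin{assumption}\label{a:L}
For every compact interval $I\subset\Z$ there is a function $\ell$ of polynomial growth with $|K(x,z)-K(x,z')|\le\ell(x)|z-z'|$ for $z,z'\in I$. Moreover, for all $(x,z)$,
\[
\liminf_{\eta\downarrow0}\eta^{-1}\big(K(x,z)-K(x,z+\eta)\big)>0 .
\]
\end{assumption}

\begin{assumption}\label{a:S}
$K\in C^2(\X\times\Z)$, $K_z<0$, and the derivatives of $K$ of order at most two have polynomial growth.
\end{assumption}

Assumption \ref{a:S} implies Assumption \ref{a:L}. The latter also allows expectiles, for which $K(x,z)=\theta(x-z)_+-(1-\theta)(z-x)_+$ with $0<\theta<1$.

Given $(t,x)$ and $\ba\in\U$, put
\[
z=\hJ(t,x),\qquad \Phi_\epsilon(\zeta)=\E_{t,x}[f(t+\epsilon,X^{\ba}(t+\epsilon),\zeta)].
\]
The first assertion of the next lemma is \cite[Lemma 3.1]{LXZ}.

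\begin{lemma}\label{reform}
Inequality \eqref{eq} holds if and only if, for each $\delta>0$, we have $\Phi_\epsilon(z+\delta\epsilon)\le0$ for all small $\epsilon$. Under Assumption \ref{a:L}, \eqref{eq} implies
\begin{equation}\label{lin}
\limsup_{\epsilon\downarrow0}\epsilon^{-1}\Phi_\epsilon(z)\le0 .
\end{equation}
Under Assumption \ref{a:S}, \eqref{eq} and \eqref{lin} are equivalent.
\end{lemma}

\begin{proof}
By the Markov property, $\Phi_\epsilon(\zeta)=\E_{t,x}[K(X^{\bu_{t,\epsilon,\ba}}(T),\zeta)]$. This function is strictly decreasing and vanishes at $J(t,x;\bu_{t,\epsilon,\ba})$, which gives the first assertion. The moments of the terminal state are bounded uniformly in $\epsilon$. Hence $\Phi_\epsilon(z)-\Phi_\epsilon(z+\delta\epsilon)\le C\delta\epsilon$ under Assumption \ref{a:L}. Under Assumption \ref{a:S} this difference is also at least $c\delta\epsilon$, because the terminal laws are tight in $\X$ and $-K_z$ is continuous and positive.
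\end{proof}

For $\pi=(\alpha,p,M)$ define
\[
\A^u(t,x;\pi)=\alpha+p^\top\mu^u(t,x)+\tfrac12\tr\big(M\Gamma^u(t,x)\big).
\]
Our criterion is
\begin{equation}\label{V}
\A^u(t,x;\pi)\le0\quad\text{for all }(t,x)\in[0,T)\times\X,\ u\in\UU,\ \pi\in\PP^-\big[f(\cdot,\cdot,\hJ(t,x))\big](t,x).
\end{equation}
The level is frozen before the subjet is taken. We first treat the points at which a single jet suffices.

\begin{definition}\label{regular}
Let $z=\hJ(t,x)$. The point $(t,x)$ is \emph{regular} if two conditions hold. First,
\[
\Lambda:=\liminf_{\eta\downarrow0}\frac{-f(t,x,z+\eta)}{\eta}\in(0,+\infty).
\]
Second, there are $\alpha$, $M$ and a function $p(\cdot)$, right continuous at $z$, such that
\[
f(s,y,\zeta)=f(t,x,\zeta)+\alpha(s-t)+p(\zeta)^\top(y-x)+\tfrac12(y-x)^\top M(y-x)+o(s-t+\|y-x\|^2)
\]
as $(s,y,\zeta)\to(t,x,z)$ with $s\ge t$ and $\zeta\ge z$. We then write $\hat\pi=(\alpha,p(z),M)$.
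\end{definition}

Assumption 3.2 of \cite{LXZ} requires, among other things, that $f$ be $C^{1,2}$ to the right of each time, that $f_z<0$, and that $f_t,f_x,f_{xx}$ be continuous under the above limit. By Taylor's formula, it makes every point regular, with $\hat\pi=(f_t,f_x,f_{xx})$.

\begin{lemma}\label{reglemma}
\begin{itemize}
\item[(i)] At a regular point, \eqref{eq} holds for $\ba\in\U$ if and only if $\A^{\ba(t,x)}(t,x;\hat\pi)\le0$. Condition \eqref{V} holds at this point if and only if $\A^u(t,x;\hat\pi)\le0$ for all $u\in\UU$.
\item[(ii)] Under Assumption \ref{a:L}, every point at which $\Gamma^{\hu}$ is positive definite is regular, and $\A^{\hu(t,x)}(t,x;\hat\pi)=0$ there.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\lambda=\A^{\ba(t,x)}(t,x;\hat\pi)$. By \eqref{mom} and localization,
\[
\Phi_\epsilon(z+\delta\epsilon)=f(t,x,z+\delta\epsilon)+\epsilon\lambda+o(\epsilon).
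\]
Thus $\limsup_{\epsilon\downarrow0}\epsilon^{-1}\Phi_\epsilon(z+\delta\epsilon)=\lambda-\delta\Lambda$. This is negative for all $\delta>0$ if $\lambda\le0$, and positive for small $\delta$ if $\lambda>0$. Now apply Lemma \ref{reform}. The second assertion holds because the subjet consists of the triples $(\alpha',p(z),M')$ with $\alpha'\le\alpha$ and $M'\le M$.

(ii) The Lipschitz bound gives $\Lambda<\infty$, and Fatou's lemma gives $\Lambda>0$. By admissibility, $\Gamma^{\hu}\ge cI$ on some $Q_r(t,x)$. By Lemma \ref{schauder}, the functions $f,f_x,f_{xx}$ are bounded and equicontinuous on $Q_{r/2}(t,x)$ for $\zeta$ near $z$. Since $f(\cdot,\cdot,\zeta)\to f(\cdot,\cdot,z)$ pointwise as $\zeta\to z$, all three converge uniformly. The expansion and the identity now follow from \eqref{back}, Taylor's formula in $y$, and the right continuity of the coefficients.
\end{proof}

At degenerate points $f$ may have kinks. The next lemma shows that, for a scalar state, the functions $h^k$ all have the same kinks. If $\X=(0,+\infty)$, it is applied to $\log X^{\hu}$, whose coefficients are bounded and locally Lipschitz. Write $b$ and $\Gamma$ for the drift and the variance coefficient of the resulting real diffusion, and choose $L_0$ with $|b(s,y)|\le L_0(1+|y|)$.

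\begin{lemma}\label{scalar}
Let $n=1$ and $R_0>0$. Let $k\in C^1$ have polynomial growth in the original state variable, and put $h=h^k$.
\begin{itemize}
\item[(i)] There are $R$ and $C$ such that the Lipschitz constant of $h(s,\cdot)$ on $[-R_0,R_0]$ is at most
\[
C\Big(\sup_{[0,T]\times[-R,R]}|h|+\sup_{[-R,R]}|k'|\Big)\qquad\text{for all }s.
\]
Here $R$ depends only on $R_0,T,L_0$. The constant $C$ depends only on these and on any $L$ such that, for $y,y'\in[-R,R]$,
\begin{equation}\label{drift}
|b(s,y)-b(s,y')|\le L\big(|y-y'|+\Gamma(s,y)+\Gamma(s,y')\big).
\end{equation}
\item[(ii)] There are $R'$ and $c$, independent of $k$ and $s$, such that if $k'>0$, the difference quotients of $h(s,\cdot)$ on $[-R_0,R_0]$ are at least $c\min_{[-R',R']}k'$.
\item[(iii)] Let $g=h^{\arctan}$. For every $(t,x)$, the quotient
\[
\frac{h(s,y')-h(s,y)}{g(s,y')-g(s,y)}
\]
has a finite limit as $(s,y,y')\to(t,x,x)$ with $y\ne y'$.
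\end{itemize}
\end{lemma}

\begin{proof}
See Appendix \ref{app:scalar}.
\end{proof}

We also need a linear comparison principle. It is of a standard type, but we prove it because our coefficients are only right continuous in time.

\begin{lemma}\label{comp}
Let $\ba\in\U$ and $\delta\ge0$. Let $U$ be continuous on $Q_r(t,x)\subset[0,T)\times\X$, with $U(t,x)=0$. Suppose that $\A^{\ba(P)}(P;\pi)\le\delta$ for all $P\in[t,t+r)\times B_r(x)$ and $\pi\in\PP^-U(P)$. Then
\[
\limsup_{\epsilon\downarrow0}\epsilon^{-1}\E_{t,x}\big[U(t+\epsilon,X^{\ba}(t+\epsilon))\mathbf 1_{\{X^{\ba}(t+\epsilon)\in B_r(x)\}}\big]\le\delta .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:comp}.
\end{proof}

\begin{theorem}\label{main}
Let Assumption \ref{a:basic} hold and let $\hu\in\U$. Under Assumption \ref{a:L}, every equilibrium satisfies \eqref{V}. Moreover, $\hu$ is an equilibrium if and only if \eqref{V} holds, in each of the following cases:
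\begin{itemize}
\item[(a)] $n=1$ and Assumption \ref{a:S} holds;
\item[(b)] $\X=\R^n$, Assumption \ref{a:S} holds, and $\mu^{\hu},\sigma^{\hu}$ are continuously differentiable in $x$ with bounded derivatives;
\item[(c)] Assumption \ref{a:L} holds and $\Gamma^{\hu}$ is positive definite at every point of $[0,T)\times\X$;
\item[(d)] every point of $[0,T)\times\X$ is regular.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\pi$ be a subjet as in \eqref{V} and take $\ba\equiv u$. By \eqref{mom} and localization,
\[
\liminf_{\epsilon\downarrow0}\epsilon^{-1}\Phi_\epsilon(z)\ge\A^u(t,x;\pi).
\]
Lemma \ref{reform} now gives the first assertion. Note that only \eqref{eq} at the point $(t,x)$ was used. Cases (c) and (d) follow from Lemma \ref{reglemma}. It remains to prove sufficiency in cases (a) and (b).

In these cases $f,f_z,f_{zz}$ are continuous and $f_z<0$. Hence $\hJ$ is continuous, and so is $w(P):=-f_z(P,\hJ(P))>0$. Fix $P_0=(t,x)$, $z=\hJ(P_0)$ and $\ba\in\U$. For $P=(s,y)$ and $P'=(s',y')$ with $t\le s\le s'$, write
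\[
\Delta h=h(P')-h(P),\qquad \Delta y=y'-y,\qquad \varrho=(s'-s+\|\Delta y\|^2)^{1/2}.
\]
The symbols $o$ and $O$ refer to the limit in which \emph{both} $P$ and $P'$ tend to $P_0$.

\medskip\noindent\emph{Step 1: first-order expansions.} Let $g$ be as in Lemma \ref{scalar} in case (a), and let $g(s,y)=y$ in case (b). We claim that $\Delta g=O(\varrho)$ and that there are constants $c_0,c_1$, scalars in (a) and vectors in (b), with
\begin{equation}\label{first}
\Delta f(\cdot,\zeta)=c_0^\top\Delta g+o(\varrho),\qquad
\Delta f_z(\cdot,\zeta)=c_1^\top\Delta g+o(\varrho)
\end{equation}
as $(P,P',\zeta)\to(P_0,P_0,z)$.

Let $h=h^k$ and $q\in\R^n$, and suppose that $h(s,y)-q^\top y$ is $\ell$-Lipschitz in $y$ near $P_0$. The identity $h(s,y)=\E_{s,y}[h(s',X^{\hu}(s'))]$ and localization give
\begin{equation}\label{time}
|\Delta h-q^\top\Delta y|\le C\ell\varrho+O(\varrho^2).
\end{equation}
Here $C$ depends only on $\hu$ and $P_0$. The last term is uniform over functions $h$ with a common neighbourhood and a common growth bound.

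In case (a), let $c_0$ be the limit in Lemma \ref{scalar}(iii) for $k=K(\cdot,z)$, and let $\ell>0$. By parts (i) and (iii) of that lemma, $f(\cdot,\cdot,z)-c_0g$ is $\ell$-Lipschitz in $y$ near $P_0$. By part (i), the local Lipschitz constant of $f(\cdot,\cdot,\zeta)-f(\cdot,\cdot,z)$ tends to zero as $\zeta\to z$. Apply \eqref{time} with $q=0$ to $f(\cdot,\cdot,\zeta)-c_0g$ and let $\ell\downarrow0$. This proves the first formula in \eqref{first}. The second is proved in the same way with $k=K_z(\cdot,z)$. Part (i) and \eqref{time} also give $\Delta g=O(\varrho)$.

In case (b), the state is differentiable in its initial value in every $L^p$, and the derivative solves the linearized equation \cite[Section 2.8]{Krylov}. Therefore $f_x$ and $f_{zx}$ exist and are continuous in $(s,y,\zeta)$. Let $c_0,c_1$ be their values at $(P_0,z)$, and apply \eqref{time} with $q=c_0$ and $q=c_1$.

\medskip\noindent\emph{Step 2: one function for all nearby levels.} Take $\zeta=\hJ(P)$, so that $f(P,\zeta)=0=f(P',\zeta+\Delta\hJ)$. The mean value theorem in $z$ and \eqref{first} give
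\[
\Delta\hJ=c_0^\top\Delta g/w(P_0)+o(\varrho)=O(\varrho).
\]
Taylor's formula in $z$, together with \eqref{first}, then gives
\begin{align*}
f(P',\zeta)&=-f_z(P',\zeta)\Delta\hJ-\tfrac12f_{zz}(P_0,z)(\Delta\hJ)^2+o(\varrho^2)\\
&=w(P)\Delta\hJ-(c_1^\top\Delta g)\Delta\hJ-\tfrac12f_{zz}(P_0,z)(\Delta\hJ)^2+o(\varrho^2).
\end{align*}
Consider the two quadratic terms, up to $o(\varrho^2)$. In case (b) they are a quadratic form in $\Delta y$. In case (a) they are a constant multiple of $(\Delta\hJ)^2$ if $c_0\ne0$, and they vanish if $c_0=0$. Thus there are a number $\kappa$ and a symmetric matrix $B$ such that
\begin{equation}\label{second}
f(P',\hJ(P))=w(P)\big[\Delta\hJ+\kappa(\Delta\hJ)^2+\Delta y^\top B\Delta y\big]+o(\varrho^2).
\end{equation}
Define
\[
U(P)=\hJ(P)-z+\kappa(\hJ(P)-z)^2+(y-x)^\top B(y-x),
\]
and put $\lambda(P)=1+2\kappa(\hJ(P)-z)$ and $q(P)=2B(y-x)$. Then
\[
\Delta U=\lambda(P)\Delta\hJ+\kappa(\Delta\hJ)^2+q(P)^\top\Delta y+\Delta y^\top B\Delta y .
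\]
Since $\lambda(P)\to1$, formula \eqref{second} becomes
\begin{equation}\label{freeze}
\frac{\lambda(P)}{w(P)}f(P',\hJ(P))=\Delta U-q(P)^\top\Delta y+o(\varrho^2).
\end{equation}

\medskip\noindent\emph{Step 3: comparison.} Let $\delta>0$. Choose $r$ so small that, on $Q_r(P_0)$, we have $\lambda>0$, $\|q\|\le\delta$, and the remainder in \eqref{freeze} is at most $\delta\varrho^2$ in absolute value. If $P\in[t,t+r)\times B_r(x)$ and $(\alpha,p,M)\in\PP^-U(P)$, then \eqref{freeze} shows that
\[
\frac{w(P)}{\lambda(P)}\big(\alpha-\delta,\ p-q(P),\ M-2\delta I\big)\in\PP^-\big[f(\cdot,\cdot,\hJ(P))\big](P).
\]
Condition \eqref{V} with $u=\ba(P)$ gives $\A^{\ba(P)}(P;\alpha,p,M)\le C\delta$, with $C$ independent of $\delta$. So Lemma \ref{comp} applies to $U$, with $C\delta$ in place of $\delta$.

Finally, \eqref{freeze} with $P=P_0$ gives $f(P',z)\le w(P_0)(U(P')+\delta\varrho^2)$ on $Q_r(P_0)$. By Lemma \ref{comp}, \eqref{mom} and localization,
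\[
\limsup_{\epsilon\downarrow0}\epsilon^{-1}\Phi_\epsilon(z)\le C\delta .
\]
Letting $\delta\downarrow0$ proves \eqref{lin}, and Lemma \ref{reform} gives \eqref{eq}.
\end{proof}

\begin{remark}
Case (d) and Lemma \ref{reglemma}(i) contain the criterion of \cite[Theorem 3.4]{LXZ}. In all four cases, whether $\hu$ is an equilibrium does not depend on $\D$. This independence was found in \cite{HJ} for explicit objectives under smoothness.
\end{remark}

\begin{example}[Smooth data and a nonsmooth equilibrium]\label{ex:kink}
Let $\X=\R$, $\UU=[-1,1]$ and $dX=uX\,ds+X\,dW$. Let $K$ satisfy Assumption \ref{a:S} with $K_x>0$. For any admissible strategy, the points with $x\ne0$ are regular, and $f_x>0$ there by Lemma \ref{scalar}(ii). At $x=0$ all coefficients vanish and $f$ is constant in time, so \eqref{V} holds there. By Theorem \ref{main}(a), $\hu$ is an equilibrium exactly when $\hu(t,x)=\operatorname{sgn}x$ for $x\ne0$. This strategy is admissible, since $\mu^{\hu}=|x|$. However, the one-sided derivatives of $f(t,\cdot,z)$ at zero are $K_x(0,z)e^{\pm(T-t)}$. Thus no equilibrium of this problem satisfies the hypothesis of \cite{LXZ}.
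\end{example}

The next example shows that $n=1$ cannot be replaced by $n=2$ in (a), that differentiability cannot be replaced by the Lipschitz property in (b), and that nondegeneracy cannot be dropped in (c).

\begin{example}[Jets do not suffice in dimension two]\label{ex:sharp}
Let $T=3$, $\X=\R^2$, $\Z=\R$, $\D=\UU=\{0,1\}$ and $\hu\equiv0$. Let $K(x,z)=(x_1-z)k(x_2)$, where $k$ is smooth and positive, equals $e^{x_2}$ on $[-2,2]$, and is constant for $|x_2|\ge3$. Then Assumption \ref{a:S} holds.

Fix $\lambda>0$. Let $\vartheta$ be a compactly supported Lipschitz function, smooth away from zero, such that $|\vartheta|\le1$ and
\[
\vartheta(y)=\lambda^{-1}\frac{d}{dy}\big(y^2\sin(\lambda\log|y|)\big)\quad\text{near }0.
\]
Put $S(y)=\int_0^ye^{-2\vartheta}$, $S_\theta=(1-\theta)\,\mathrm{id}+\theta S$ and $\chi(y)=(1-|y|)_+$. The dynamics are
\[
\begin{array}{lll}
dX_1=u\chi(X_2)(dW-\frac12ds),& dX_2=0,& s\in[0,1),\\[2pt]
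dX_1=0,& dX_2=\vartheta(X_1)\,ds,& s\in[1,2),\\[2pt]
dX_1=(S-\mathrm{id})(S_{s-2}^{-1}(X_1))\,ds,& dX_2=0,& s\in[2,3].
\end{array}
\]
The coefficients are bounded, globally Lipschitz in the state, and right continuous in time. The control acts only on the set $O=\{t<1,\ |x_2|<1\}$. Outside $O$, \eqref{eq} is trivial. Hence \eqref{V} holds there, by the first paragraph of the proof of Theorem \ref{main}.

On $O$ we have $f(t,x,z)=(S(x_1)-z)e^{x_2+\vartheta(x_1)}$ and $\hJ=S(x_1)$. Away from zero, $S''+2S'\vartheta'=0$. Near zero, $y\vartheta(y)-2\int_0^y\vartheta=y^2\cos(\lambda\log|y|)$. Therefore
\begin{equation}\label{exexp}
f(s,x+\xi,\hJ(t,x))=e^{x_2-\vartheta(x_1)}\Big[\xi_1+\xi_1\xi_2+\mathbf 1_{\{x_1=0\}}\xi_1^2\cos(\lambda\log|\xi_1|)\Big]+o(\|\xi\|^2).
\end{equation}
The subjet is obtained by replacing the cosine with $-1$, and the superjet by replacing it with $+1$. So on $O$ the coefficients do not depend on $\lambda$, and neither do these two sets, up to a positive factor. Every subjet has $\alpha\le0$, $p_1>0$ and $M_{11}\le0$. Thus \eqref{V} holds for every $\lambda$.

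Now take the deviation $u=1$ and write $\chi=\chi(x_2)$. If $x_1\ne0$, \eqref{lin} holds by \eqref{exexp}. If $x_1=0$, let $N$ be a standard normal variable. Then
\[
\epsilon^{-1}\Phi_\epsilon(z)=e^{x_2}\Big[-\tfrac12\chi+\chi^2\operatorname{Re}\big((\chi\sqrt\epsilon)^{i\lambda}\,\E|N|^{2+i\lambda}\big)\Big]+o(1).
\]
The upper limit is $e^{x_2}(\chi^2m_\lambda-\chi/2)$, where $m_\lambda=\big|\E|N|^{2+i\lambda}\big|$. By Lemma \ref{reform}, $\hu$ is an equilibrium if and only if $m_\lambda\le1/2$. We have $m_\lambda\to1$ as $\lambda\downarrow0$, and $m_\lambda\to0$ as $\lambda\to\infty$ by the Riemann--Lebesgue lemma.

So \eqref{V} is not sufficient for small $\lambda$. More generally, the coefficients and the normalized sub- and superjets at the points where the control acts do not determine whether $\hu$ is an equilibrium.
\end{example}

\section{Application to portfolio selection}\label{sec:app}

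\subsection{Preferences and market}

Let $\X=\Z=(0,+\infty)$ and $K(x,z)=F(x/z)$. This is a betweenness preference with constant relative risk aversion (CRRA).

\begin{assumption}\label{a:F}
$F\in C^4(0,+\infty)$, $F(1)=0$, $F'>0>F''$, and $F$ and its first four derivatives have polynomial growth.
\end{assumption}

This is the hypothesis of \cite[Lemma 4.4]{LXZ}, and it implies Assumption \ref{a:S}. For a standard normal $N$ and $a\ge0$, define $H$ and $G$ as in \cite{LXY,LXZ} by
\[
\E\Big[F\Big(\frac{e^{\sqrt aN}}{H(a)}\Big)\Big]=0,\qquad
G(a)=\frac{H(a)\,\E[e^{\sqrt aN}F'(e^{\sqrt aN}/H(a))]}{-\E[e^{2\sqrt aN}F''(e^{\sqrt aN}/H(a))]}.
\]
Both functions are continuous and positive.

We allow a constraint and a borrowing cost at the same time. The portfolio weights lie in a nonempty closed convex set $\UU\subseteq\R^d$. The mean returns $\mu(t)$, the invertible volatility matrix $\sigma(t)$, and the lending and borrowing rates $r(t)\le\bar r(t)$ are deterministic and continuous on $[0,T]$. Wealth follows
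\[
dX=X\big(m(s,u)\,ds+u^\top\sigma(s)\,dW\big),
\]
where
\[
m(t,u)=(1-\mathbf 1^\top u)_+r(t)-(\mathbf 1^\top u-1)_+\bar r(t)+u^\top\mu(t).
\]
The function $m$ is concave and Lipschitz in $u$. Put $\Gamma(t,u)=\|\sigma^\top(t)u\|^2$. Admissible strategies are bounded, locally Lipschitz in $x$ and right continuous in $t$.

\begin{assumption}\label{a:prem}
If $0\in\UU$, then $\sup_{u\in\UU}m(t,u)>r(t)$ for every $t\in[0,T]$.
\end{assumption}

For $\rho>0$, let $\psi(t,\rho)$ be the unique maximizer of $m(t,u)-\frac\rho2\Gamma(t,u)$ over $\UU$. It is continuous. By Assumption \ref{a:prem} and concavity, it never vanishes.

\subsection{Uniqueness among wealth-dependent strategies}

Let $\U_0$ be the set of $\bu\in\U$ for which there are $\delta,L>0$ such that, for all $t,x,x'$,
\begin{equation}\label{U0}
\|\bu(t,x)-\bu(t,x')\|\le L|\log(x/x')|\quad\text{whenever }\|\bu(t,x)\|\le\delta\text{ and }\|\bu(t,x')\|\le\delta .
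\end{equation}
This class contains every admissible strategy whose dollar position $x\bu(t,x)$ is globally Lipschitz in $x$, uniformly in $t$. It also contains every admissible strategy that is bounded away from zero. In particular, $\U_0=\U$ when $0\notin\UU$.

\begin{theorem}\label{unique}
Let Assumptions \ref{a:basic}, \ref{a:F} and \ref{a:prem} hold. An equilibrium exists in $\U_0$ if and only if
\begin{equation}\label{ode}
A'(t)=-\Gamma\big(t,\psi(t,1/G(A(t)))\big),\qquad A(T)=0,
\end{equation}
has a solution on $[0,T]$. In that case the solution is unique, and
\[
u^*(t)=\psi\big(t,1/G(A(t))\big)
\]
is the only equilibrium in $\U_0$, up to its values at time $T$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:unique}.
\end{proof}

\begin{remark}
For $r=\bar r=0$, and for $\UU=\R^d$, equation \eqref{ode} reduces to the two equations of \cite[Section 4]{LXZ}. The formula for $u^*$ in these cases is theirs. What is new is that wealth-dependent equilibria in $\U_0$ are excluded, at the price of Assumption \ref{a:prem} and two more derivatives of $F$. Equation \eqref{ode} has a solution whenever $G$ is bounded. This covers the weighted utility and the mixed CRRA utility of \cite[Examples 4.8 and 4.9]{LXZ}, both of which satisfy Assumption \ref{a:F}.
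\end{remark}

\section{Conclusions}

For a scalar state and a kernel satisfying Assumption \ref{a:S}, condition \eqref{V} characterizes equilibria among all admissible strategies. In higher dimensions it does so in cases (b)--(d) of Theorem \ref{main}, and Example \ref{ex:sharp} shows that it fails in general. We have not treated nonsmooth kernels together with degenerate strategies, except at regular points. We also leave open whether Theorem \ref{unique} holds in all of $\U$ when $0\in\UU$.

\begin{appendices}

\section{An estimate at nondegenerate points}

We use the interior Schauder estimate of Brandt and Knerr \cite{Brandt,Knerr}, in the following form. Let $\phi$ be a bounded classical solution of
\[
\phi_s+b^\top\phi_y+\tfrac12\tr(\Gamma\phi_{yy})=0\quad\text{on }[t,t+r)\times B_r(x).
\]
On compact subsets of this cylinder, the spatial $C^{2,1/2}$ norm of $\phi$ is at most $C\sup|\phi|$. The constant depends on the coefficients only through the ellipticity constant, their bounds and their Lipschitz constants in $y$. The equation then bounds $\phi_s$. By interpolation, $\phi,\phi_y,\phi_{yy}$ have H\"older norms in $(s,y)$ bounded by $C\sup|\phi|$.

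\begin{lemma}\label{schauder}
Let $X$ be a diffusion whose coefficients are as in Definition \ref{adm}, with drift $b$ and covariance $\Gamma$. Let $h(s,y)=\E_{s,y}[k(X(T'))]$, where $k$ is Borel with polynomial growth. Suppose that $t+r\le T'$ and $\Gamma\ge cI$ on $Q=Q_r(t,x)$. Then, on $Q_{r/2}(t,x)$, the functions $h,h_y,h_{yy}$ exist and have H\"older norms at most $C\sup_Q|h|$, with $C$ independent of $k$. Moreover, on this set,
\begin{equation}\label{back}
h(s',y)-h(s,y)=-\int_s^{s'}\big(b^\top h_y+\tfrac12\tr(\Gamma h_{yy})\big)(\theta,y)\,d\theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau$ be the exit time of $(s,X(s))$ from $[t,t+r)\times B_r(x)$. Let $\varphi$ be smooth with $|\varphi|\le1$. Mollify $b$ and $\Gamma$ in time, and let $\phi_j$ solve the Dirichlet problems for the mollified operators with data $\varphi$.

The barriers $t+r-s$ and $e^{\lambda r^2}-e^{\lambda\|y-x\|^2}$, with $\lambda$ large, show that the $\phi_j$ attain their boundary values uniformly in $j$. By the interior estimate, a subsequence converges uniformly on $Q$, and locally uniformly with two spatial derivatives. The limit $\phi$ satisfies the interior estimate and \eqref{back}, because the coefficients converge in $L^1(ds;C(\overline{B_r(x)}))$.

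Apply It\^o's formula to $\phi_j(s,X(s))$ on smaller cylinders. Let $j\to\infty$, and then exhaust $Q$. This gives $\phi(s,y)=\E_{s,y}[\varphi(\tau,X(\tau))]$.

By the Arzel\`a--Ascoli theorem, the estimate and \eqref{back} survive pointwise limits of data bounded by one. They therefore hold for all Borel data bounded by one. Finally, $h(s,y)=\E_{s,y}[h(\tau,X(\tau))]$ by the strong Markov property.
\end{proof}

\section{Some proofs}

\subsection{Proof of Lemma \ref{scalar}}\label{app:scalar}

Define the cutoff function
\[
\phi(s,y)=\big(e^{-3L_0s}(1+y^2)-1-R_0^2\big)_+^4 .
\]
It satisfies $\phi_s+b\phi_y\le0$ and vanishes for $|y|\le R_0$. Choose $R_1>R_0$ such that $\phi\ge1$ for $|y|\ge R_1$, and put $R=R_1+1$. For $|y|\le R$ we have $|\phi_y|+|\phi_{yy}|\le C\phi^{1/2}$.

We run two or three \emph{independent} copies of the diffusion. Write $b_i=b(s,y_i)$ and $\Gamma_i=\Gamma(s,y_i)$, and let
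\[
\LL=\partial_s+\sum_i\big(b_i\partial_i+\tfrac12\Gamma_i\partial_{ii}\big).
\]
We use the following consequence of optional stopping. Let $D$ and $\Psi$ be continuous on the closure of a bounded space-time domain. Suppose that $D$ is a martingale along the particles and that $\Psi$ is $C^{1,2}$ with $\LL\Psi\le0$ inside. If $|D|\le\Psi$ on the lateral and terminal boundary, then $|D|\le\Psi$ throughout.

\medskip\noindent\emph{Proof of (i).} Use the domain $\{0<y_2-y_1<1,\ |y_1|<R_1\}$. Let $\lambda=2L+2$ and $\omega=1-e^{-\lambda(y_2-y_1)}$. By \eqref{drift} and the inequality $ae^{-a}\le1-e^{-a}$,
\[
\LL\omega\le\lambda e^{-\lambda(y_2-y_1)}\big(L(y_2-y_1)-\Gamma_1-\Gamma_2\big)\le L\omega-e^{-\lambda}(\Gamma_1+\Gamma_2).
\]
Also $\LL[\phi(s,y_1)]\le C\Gamma_1$. Hence $\Psi=Me^{L(T-s)}\omega+\phi(s,y_1)$ satisfies $\LL\Psi\le0$ for a large constant $M\ge1$.

Take $D=h(s,y_2)-h(s,y_1)$. It vanishes when $y_1=y_2$, and at $s=T$ it is bounded by $C\sup|k'|\,\omega$. On the rest of the boundary, $\Psi\ge1/2$. Thus $|D|\le C(\sup|h|+\sup|k'|)\Psi$, with suprema taken over $|y|\le R$. For $|y_1|\le R_0$ we have $\Psi\le C(y_2-y_1)$, and (i) follows.

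\medskip\noindent\emph{Proof of (ii).} Start $X^1,X^2$ from $y_1<y_2$ in $[-R_0,R_0]$, now with the same Brownian motion. Their order is preserved. Choose $R'$ such that both stay in $[-R',R']$ with probability at least $3/4$. Until one of them exits, $X^2-X^1=(y_2-y_1)e^{Z}$, where $Z$ starts from zero and has bounded drift and volatility. Hence, with probability at least $1/2$, both stay in the interval and $X^2(T)-X^1(T)\ge c(y_2-y_1)$. Taking the expectation of $k(X^2(T))-k(X^1(T))\ge0$ proves (ii).

\medskip\noindent\emph{Proof of (iii).} Take $R_0>|x|+1$. We can write $k=k_1+k_2$, where $k_1$ is $C^2$ on $[-R,R]$ and $k_2$ has compact support and arbitrarily small $C^1$ norm. By (i) and (ii), the contribution of $k_2$ to the quotient is uniformly small. By Cauchy's criterion, we may therefore assume that $k$ is $C^2$ on $[-R,R]$.

For $y_1<y_2<y_3$ with mean $\bar y$, put
\[
V=\prod_{i<j}(y_j-y_i),\qquad \eta^2=\sum_i(y_i-\bar y)^2,\qquad \Psi_\gamma=V\eta^{-\gamma},\quad\gamma\in\{\tfrac12,1\}.
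\]
Note that $\eta\le y_3-y_1\le\sqrt2\,\eta$. We work on the domain $\{y_1<y_2<y_3,\ \eta<1,\ |\bar y|<R_1\}$. The functions $\Psi_\gamma$ extend continuously by zero to the points where two particles meet.

For any numbers $a_i$, direct differentiation gives
\[
\sum_ia_i\partial_iV=V\sum_{i<j}\frac{a_j-a_i}{y_j-y_i},\qquad
\sum_ia_i\partial_{ii}V=\frac{2V}{y_3-y_1}\Big(\frac{a_3-a_2}{y_3-y_2}-\frac{a_2-a_1}{y_2-y_1}\Big).
\]
Moreover, $\partial_i\eta^{-\gamma}=-\gamma\eta^{-\gamma-2}(y_i-\bar y)$ and $|\partial_{ii}\eta^{-\gamma}|\le C\eta^{-\gamma-2}$. Let $a$ be $\ell$-Lipschitz on $[y_1,y_3]$. These formulas give
\begin{equation}\label{lipa}
\Big|\sum_ia(y_i)\partial_i\Psi_\gamma\Big|\le C\ell\Psi_\gamma,\qquad
\Big|\sum_i\big(a(y_i)-a(\bar y)\big)\partial_{ii}\Psi_\gamma\Big|\le\frac{C\ell}{\eta}\Psi_\gamma .
\end{equation}
For the mixed term in the second bound, apply the formula for $\sum a_i\partial_iV$ to the function $(a(y)-a(\bar y))(y-\bar y)$, which is $C\ell\eta$-Lipschitz.

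The polynomial $V$ is harmonic and homogeneous of degree three on the plane $\{\bar y=0\}$, and $\eta$ is the radius in that plane. Both are invariant under translation along $(1,1,1)$. Hence
\[
\sum_i\partial_{ii}\Psi_\gamma=-\gamma(6-\gamma)\eta^{-2}\Psi_\gamma .
\]

Put $\varsigma=\Gamma(s,\bar y)^{1/2}$. Since $\Gamma^{1/2}$ is locally Lipschitz, $\Gamma(s,\cdot)$ is $C(\varsigma+\eta)$-Lipschitz on $[y_1,y_3]$. Apply \eqref{lipa} to $b$ and to $\Gamma$. As $\gamma(6-\gamma)/2\ge11/8$, we obtain
\begin{equation}\label{lyap}
\LL\Psi_\gamma\le\Big(-\frac{11}{8}\frac{\varsigma^2}{\eta^2}+C\frac\varsigma\eta+C\Big)\Psi_\gamma\le\Big(C-\frac{\varsigma^2}{\eta^2}\Big)\Psi_\gamma .
\end{equation}
No lower bound on $\varsigma$ has been used.

Now let $\phi=\phi(s,\bar y)$. We have $\frac13\sum b_i=b(s,\bar y)+O(\eta)$ and $\Gamma_i\le C(\varsigma+\eta)$, so $\LL\phi\le C\phi^{1/2}(\varsigma+\eta)$. By \eqref{lipa}, the cross term $\frac13\phi_y\sum\Gamma_i\partial_i\Psi_1$ is at most $C\phi^{1/2}(\varsigma+\eta)\Psi_1$. By \eqref{lyap} and Young's inequality,
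\[
\LL(\phi\Psi_1)\le\Big[\phi\Big(C-\frac{\varsigma^2}{\eta^2}\Big)+C\phi^{1/2}(\varsigma+\eta)\Big]\Psi_1\le C(\phi+\eta^2)\Psi_1\le C(\phi\Psi_1+\Psi_{1/2}).
\]
Thus $\Psi=e^{C(T-s)}(\Psi_{1/2}+\phi\Psi_1)$ satisfies $\LL\Psi\le0$ for a large $C$.

Write $g_i=g(s,y_i)$ and $h_i=h(s,y_i)$, and consider the determinant
\[
D=(g_2-g_1)(h_3-h_2)-(g_3-g_2)(h_2-h_1).
\]
The products $g_2h_2$ cancel. So $D$ is a sum of products of independent martingales, and is itself a martingale. It vanishes when two particles meet.

By (i), applied on $[-R,R]$, we have $|D|\le C(y_2-y_1)(y_3-y_2)\le C\Psi_1$. Hence $|D|\le C\Psi$ where $\eta=1$ or $|\bar y|=R_1$. At $s=T$ the data are $C^2$, so $|D|\le CV\le C\Psi$. It follows that $|D|\le C\Psi$ throughout. In particular, $|D|\le CV\eta^{-1/2}$ for $|\bar y|\le R_0$.

Let $q_s[y,y']$ denote the quotient in (iii). Divide by $(g_2-g_1)(g_3-g_2)$ and use (ii) for $g$. For points near $x$, this gives
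\[
\big|q_s[y_2,y_3]-q_s[y_1,y_2]\big|\le C(y_3-y_1)^{1/2}.
\]
If $x-\epsilon<y<y'<x+\epsilon$, apply this estimate twice, passing through the interval $[y',x+\epsilon]$:
\[
\big|q_s[y,y']-q_s[x+\epsilon,x+2\epsilon]\big|\le C\epsilon^{1/2}.
\]
For fixed $\epsilon$, the quantity $q_s[x+\epsilon,x+2\epsilon]$ is continuous in $s$. Cauchy's criterion now proves (iii).\qed

\subsection{Proof of Lemma \ref{comp}}\label{app:comp}

Extend $U$, $\mu^{\ba}$ and $\sigma^{\ba}$ from $\overline{B_r(x)}$ to $\R^n$ by composing with the projection onto the ball. By localization, it suffices to bound $\E_{t,x}[U(t+\epsilon,X(t+\epsilon))]$ for the diffusion $X$ with the extended coefficients $\mu,\sigma$.

Let $X^j$ have drift $\mu$ and volatility $(\sigma,j^{-1}I)$, with $n$ additional Brownian motions. Put $\phi_j(s,y)=\E_{s,y}[U(t+\epsilon,X^j(t+\epsilon))]$. These functions are uniformly bounded and uniformly equicontinuous.

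Fix $\beta>0$. For all small $\epsilon$, we have $|\phi_j-U|\le\beta r^2/2$ on $[t,t+\epsilon]\times\R^n$ for every $j$. Put $C_0=2r\sup\|\mu\|+\sup\tr(\sigma\sigma^\top)$ and $\delta'=\delta+(C_0+1)\beta$. Let $(s,y,y')$ maximize
\[
\Theta=\phi_j(s,y')-U(s,y)-\tfrac j2\|y-y'\|^2-\beta\|y-x\|^2-\delta'(t+\epsilon-s)
\]
over $[t,t+\epsilon]\times\overline{B_r(x)}\times\R^n$. Comparison with $y'=y$ gives $\frac j2\|y-y'\|^2\le\phi_j(s,y')-\phi_j(s,y)$. Boundedness and equicontinuity then give $j\|y-y'\|^2\to0$.

Suppose that $s<t+\epsilon$ and $y\in B_r(x)$. By Lemma \ref{schauder}, $\phi_j$ has a right second-order expansion at $(s,y')$. Its jet $(\alpha,p,M)$ is annihilated by the generator of $X^j$. Maximality in $y'$ gives $p=j(y'-y)$ and $M\le jI$. Define a symmetric matrix $Y$ by
\[
\xi^\top Y\xi=\max_{\xi'}\big\{\xi'^\top M\xi'-2j\|\xi-\xi'\|^2\big\}.
\]
The maximizer $\xi'$ is linear in $\xi$. Comparing $\Theta$ at $(s,y,y')$ and at $(s+\theta,y+\xi,y'+\xi')$, for $\theta\ge0$, yields
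\[
\big(\alpha+\delta',\ p-2\beta(y-x),\ Y-2\beta I\big)\in\PP^-U(s,y).
\]
Apply the definition of $Y$ to corresponding columns of $(\sigma(s,y),0)$ and $(\sigma(s,y'),j^{-1}I)$. With the Lipschitz bounds, the hypothesis of the lemma then gives
\[
\delta\ge\delta'-C_0\beta-C\big(j\|y-y'\|^2+j^{-1}\big).
\]
This is false for large $j$.

So for large $j$ the maximum lies at $s=t+\epsilon$ or at $\|y-x\|=r$. In either case it is at most $o(1)$ as $j\to\infty$. Evaluating $\Theta$ at $(t,x,x)$ gives $\phi_j(t,x)\le\delta'\epsilon+o(1)$. Let $j\to\infty$, then divide by $\epsilon$ and let $\epsilon\downarrow0$, and finally let $\beta\downarrow0$.\qed

\subsection{Proof of Theorem \ref{unique}}\label{app:unique}

We pass to log-wealth $y$ and to the logarithm $z$ of the level, keeping the symbols $f,\hJ,\hu$. By the chain rule, \eqref{V} is unaffected. Put $k(y)=F(e^y)$. Log-wealth $Y$ has drift $b=m-\Gamma/2$ and variance coefficient $\Gamma$, and $f(t,y,z)=\E_{t,y}[k(Y(T)-z)]$. At a regular point with $f_y>0$,
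\begin{equation}\label{ham}
\A^u(t,y;\hat\pi)=f_t+f_y\Big(m(t,u)-\frac\rho2\Gamma(t,u)\Big),\qquad \rho:=1-\frac{f_{yy}}{f_y},
\end{equation}
where the derivatives are evaluated at $z=\hJ(t,y)$.

Let $A$ solve \eqref{ode} on some interval $[t_*,T]$. Use stars for the quantities attached to $u^*$. With $B(t)=\int_t^Tb(s,u^*(s))\,ds$,
\[
f^*(t,y,z)=\E\big[k(y-z+B(t)+\sqrt{A(t)}N)\big],\qquad J^*=y+B(t)+\log H(A(t)).
\]
The derivatives of $f^*$ in $(y,z)$ up to order four are bounded by $Ce^{C|y-z|}$, and $\rho^*=1/G(A(t))$. By \eqref{ham} and Theorem \ref{main}, $u^*$ is an equilibrium if $t_*=0$.

Now let $\hu\in\U_0$ be any equilibrium. We shall prove that $\hu=u^*$ on $[t_*,T)$. This implies the theorem. Indeed, \eqref{ode} has a local solution by Peano's theorem. The boundedness of $\hu$ then bounds $A'$, so the solution extends to $[0,T]$. Any two solutions give the same $u^*$ and hence coincide.

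\medskip\noindent\emph{Step 1: global bounds.} The coefficients of $Y$ are bounded, so $Y(T)-y$ has uniformly sub-Gaussian tails. As $k'>0$ and $k(0)=0$, there is $C_0$ with $|\hJ-y|\le C_0$ and $|J^*-y|\le C_0$. Also $-f_z\ge c$ and $-f_z^*\ge c$ for $|y-z|\le C_0+1$, and $|\partial_z^if|\le Ce^{C|y-z|}$ for $i\le2$.

Inequality \eqref{drift} holds globally. If both portfolios have norm at most $\delta$, this follows from \eqref{U0}. Otherwise $\Gamma(s,y)+\Gamma(s,y')\ge c$, and $b$ is bounded. Lemma \ref{scalar}(i), applied after a translation, shows that $\partial_z^if$ is Lipschitz in $y$ with local constant $Ce^{C|y-z|}$, for $i\le2$. Consequently $\hJ$ is globally Lipschitz in $y$.

Where $\hu\ne0$, Lemma \ref{schauder} applies to $f$ and its $z$-derivatives, and $f_y>0$ by Lemma \ref{scalar}(ii). There $\hJ$ is $C^2$ in $y$, with $\hJ_y=-f_y/f_z$. By Lemma \ref{reglemma} and \eqref{ham},
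\begin{equation}\label{opt}
\hu(t,y)\ \text{ maximizes }\ m(t,u)-\tfrac12\rho(t,y)\Gamma(t,u)\ \text{ over }\UU\quad\text{wherever }\hu(t,y)\ne0 .
\end{equation}
No sign of $\rho$ is assumed.

Suppose that $\hu=u^*$ on $[t_1,T)$, which is vacuous for $t_1=T$. It\^o's formula for $\partial_z^if^*$ along $Y$ gives, for $t_*\le t\le t_1$ and $i\le2$,
\begin{equation}\label{close}
|\partial_z^i(f-f^*)|\le C(t_1-t)e^{C|y-z|},\qquad|\hJ-J^*|\le C(t_1-t).
\end{equation}
We shall find $\tau>0$, independent of $t_1$, such that $\hu=u^*$ on the strip
\[
\Sigma=[t_*\vee(t_1-\tau),t_1)\times\R .
\]
Finitely many repetitions then complete the proof.

\medskip\noindent\emph{Step 2: $\hu$ is bounded away from zero on $\Sigma$.} This is clear if $0\notin\UU$, so let $0\in\UU$. By Assumption \ref{a:prem} and compactness, there are $c_1>0$ and a finite subset of $\UU$ that contains, for each $t$, some $\bar u$ with $m(t,\bar u)\ge r(t)+2c_1$. Choose $\delta_1\le\delta$ so small that $\|u\|\le\delta_1$ implies $m(t,\bar u)-m(t,u)\ge c_1$ and $\Gamma(t,\bar u)\ge\Gamma(t,u)$.

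If $0<\|\hu\|\le\delta_1$, then \eqref{opt} forces $\rho>0$. Moving from $\hu$ towards $\bar u$ and using the concavity of $m$, we get $c_1\le\rho\,\hu^\top\sigma\sigma^\top(\bar u-\hu)$. Thus
\begin{equation}\label{rhobig}
\rho\ge c/\|\hu\|\quad\text{whenever }0<\|\hu\|\le\delta_1 .
\end{equation}

Fix $t$ and put $\nu(y)=f_y(t,y,\hJ(t,y))$ on the set where $\hu\ne0$. Then $\nu\le C$, and
\begin{equation}\label{nu}
(\log\nu)'=1-\rho-f_{yz}/f_z=-\rho+O(1).
\end{equation}
By Lemma \ref{scalar}(ii), $\nu$ is also bounded away from zero on bounded subsets of its domain.

Suppose that $0<\eta:=\|\hu(t,y_0)\|\le\delta_1/2$, and put $l=\delta_1/(2L)$. By \eqref{U0} and continuity,
\[
\|\hu(t,y)\|\le\eta+L|y-y_0|\le\delta_1\quad\text{on }I=[y_0-l,y_0+l].
\]
There is no zero of $\hu(t,\cdot)$ in $I$. Otherwise, on approaching the zero nearest to $y_0$, \eqref{U0} and \eqref{rhobig} would make $\int\rho\,dy$ diverge. By \eqref{nu}, $\log\nu$ would then be unbounded.

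Integrate \eqref{nu} from $y_0-l$ and use \eqref{rhobig}. This gives $\nu\le C\eta^{c/L}$, and hence $\hJ_y\le C\eta^{c/L}$, on $[y_0,y_0+l]$. On the other hand, \eqref{close} gives
\[
\hJ(t,y_0+l)-\hJ(t,y_0)\ge l-2C\tau\ge l/2
\]
on $\Sigma$, once $\tau$ is fixed small enough. Hence $\eta$ is bounded below. So there is $\delta_0>0$ such that $\|\hu\|\in\{0\}\cup[\delta_0,\infty)$ on $\Sigma$.

It remains to exclude the value zero. If $\hu$ vanishes at a point of $\Sigma$ with time coordinate $t$, then by right continuity in time and continuity in $y$ it vanishes on some $[t,t+\epsilon)\times\R$. On this set,
\[
f(s,y,z)=f\Big(t,\,y-\int_t^sr(\theta)\,d\theta,\,z\Big).
\]
Let $y_0$ minimize $\hJ(t,y)-y+\beta y^2$. Then $\beta y_0^2\le2C_0$, so $1-2\beta y_0>0$ for small $\beta>0$. Moreover, with $z_0=\hJ(t,y_0)$,
\[
\hJ(t,y)-z_0\ge(1-2\beta y_0)(y-y_0)-\beta(y-y_0)^2 .
\]
By Step 1,
\[
f(t,y,z_0)=(\hJ(t,y)-z_0)\big(-f_z(t,y_0,z_0)+O(|y-y_0|)\big).
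\]
Thus $f(t,y,z_0)\ge p(y-y_0)-C(y-y_0)^2$ near $y_0$, for some $p>0$. It follows that $(-r(t)p,\,p,\,-2C)$ is a right subjet of $f(\cdot,\cdot,z_0)$ at $(t,y_0)$.

By the necessity part of Theorem \ref{main}, $m(t,u)-r(t)\le C\|u\|^2$ for all $u\in\UU$. This fails for $u=\theta\bar u$ with small $\theta>0$. Hence $\|\hu\|\ge\delta_0$ on $\Sigma$.

\medskip\noindent\emph{Step 3: an energy estimate.} Let $v,v_y,v_{yy}$ be continuous on $\Sigma$, with $v$ locally Lipschitz in time. Suppose that $|v_y|\le Ce^{C|y-z|}$, that $|v|\le C(t_1-t)e^{C|y-z|}$, and that
\[
|v_t+\tfrac12\tilde\Gamma v_{yy}|\le C|v_y|+S\quad\text{a.e.},\qquad c\le\tilde\Gamma\le C .
\]
Let $\omega=e^{-\lambda|y-z|}$ with $\lambda$ large. Then, with a constant independent of $z$,
\begin{equation}\label{energy}
\int_\R(v^2+v_y^2)(t,y)\,\omega\,dy+\int_t^{t_1}\!\!\int_\R(v_y^2+v_{yy}^2)\,\omega\le C\int_t^{t_1}\!\!\int_\R S^2\omega .
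\end{equation}
To see this, let $\chi$ be a spatial cutoff with $0\le\chi\le1$ and $|\chi'|\le1$. Integration by parts and Young's inequality give
\begin{align*}
-\frac12\frac{d}{dt}\int(v^2+v_y^2)\omega\chi^2
&=\int v_t\big((v_{yy}-v)\omega\chi^2+v_y(\omega\chi^2)_y\big)\\
&\le-c\int v_{yy}^2\omega\chi^2+C\int(v^2+v_y^2+S^2)\omega .
\end{align*}
If $v$ vanishes near $t_1$, integrate in time, let $\chi\uparrow1$ and use Gronwall's lemma. In general, first multiply $v$ by a Lipschitz function of time that falls from one to zero on $[t_1-2\epsilon,t_1-\epsilon]$. The additional source is at most $Ce^{C|y-z|}$ on an interval of length $\epsilon$, so its contribution vanishes as $\epsilon\downarrow0$.

\medskip\noindent\emph{Step 4: $\hu=u^*$ on $\Sigma$.} Put
\[
E(t)=\sup_{a\in\R}\int_t^{t_1}\!\!\int_a^{a+1}\|\hu-u^*\|^2\,dy\,ds .
\]
For $i\le2$, the function $v^i=\partial_z^i(f-f^*)(\cdot,\cdot,z)$ satisfies
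\[
v^i_t+bv^i_y+\tfrac12\Gamma v^i_{yy}=-(b-b^*)\partial_z^if^*_y-\tfrac12(\Gamma-\Gamma^*)\partial_z^if^*_{yy}.
\]
Here $b,\Gamma$ are the coefficients under $\hu$. The right side is at most $C\|\hu-u^*\|e^{C|y-z|}$ in absolute value. By Steps 1 and 2 and \eqref{close}, we may apply \eqref{energy} to obtain
\begin{equation}\label{vi}
\sup_z\int_\R\big(|v^i|^2+|v^i_y|^2\big)(t,y,z)\,e^{-\lambda|y-z|}\,dy\le CE(t),\qquad i=0,1,2 .
\end{equation}

Differentiating $f(t,y,\hJ)=0$ twice in $y$ gives
\begin{equation}\label{rhoq}
\rho=1-q-\frac{\hJ_{yy}}{\hJ_y},\qquad q:=\Big(\frac{2f_{yz}}{f_z}-\frac{f_{zz}f_y}{f_z^2}\Big)(t,y,\hJ).
\end{equation}
Likewise $\rho^*=1-q^*$. By Step 1 and the bounds on $f^*$, we have $|\hJ-J^*|\le C|v^0(t,y,\hJ)|$ and
\[
|q-q^*|\le C\sup_{|z-y|\le C_0}\big(|v^0|+|v^1|+|v^2|+|v^0_y|+|v^1_y|\big).
\]
For the first three terms, use the one-dimensional Sobolev inequality in $y$. For the last two, use it in $z$, noting that $\partial_zv^i_y=v^{i+1}_y$. With \eqref{vi}, this gives
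\begin{equation}\label{qq}
\sup_a\int_a^{a+1}|q-q^*|^2(t,y)\,dy\le CE(t).
\end{equation}

Let $\mathcal H$ and $\mathcal H^*$ be the maximal values of $m-\frac\rho2\Gamma$ and $m-\frac{\rho^*}2\Gamma$. The backward equations give $\hJ_t=-\mathcal H\hJ_y$ and $J^*_t=-\mathcal H^*$. Using each maximizer as a competitor in the other problem, we find
\[
\mathcal H-\mathcal H^*=-\tfrac12\tilde\Gamma(\rho-\rho^*)
\]
for some $\tilde\Gamma$ between $\Gamma$ and $\Gamma^*$. Thus $c\le\tilde\Gamma\le C$ on $\Sigma$.

Put $v=\hJ-J^*$. By \eqref{rhoq}, $\hJ_y(\rho-\rho^*)=-v_{yy}-\hJ_y(q-q^*)$. Hence
\[
v_t+\tfrac12\tilde\Gamma v_{yy}+\mathcal H^*v_y=-\tfrac12\tilde\Gamma\hJ_y(q-q^*).
\]
Now \eqref{energy} and \eqref{qq} yield
\begin{equation}\label{vv}
\sup_a\int_t^{t_1}\!\!\int_a^{a+1}(v_y^2+v_{yy}^2)\le C\int_t^{t_1}E(s)\,ds .
\end{equation}

The problem for $\rho^*$ is strongly concave. Adding its optimality inequality to that in \eqref{opt} gives
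\[
c\|\hu-u^*\|^2\le\tfrac12(\rho-\rho^*)(\Gamma^*-\Gamma),
\]
so $\|\hu-u^*\|\le C\min\{1,|\rho-\rho^*|\}$. If $\hJ_y\ge1/2$, then $|\rho-\rho^*|\le2|v_{yy}|+|q-q^*|$. Otherwise $|v_y|\ge1/2$. In both cases,
\[
\|\hu-u^*\|\le C\big(|v_y|+|v_{yy}|+|q-q^*|\big).
\]
By \eqref{qq} and \eqref{vv}, $E(t)\le C\int_t^{t_1}E(s)\,ds$. Gronwall's lemma gives $E=0$, so $\hu=u^*$ almost everywhere on $\Sigma$. Continuity in $y$ and right continuity in $t$ give equality everywhere on $\Sigma$.\qed

\end{appendices}

\end{document}
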